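# Fair Pareto Optimization Beyond Stationarity: An Exponential Lower Bound for Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BADR framework of Tanji, Vaiter and Laguel searches the Pareto front of $S$ group losses for the fairest model. Its algorithms reach approximate stationarity with polynomially many gradients and Hessian–vector products. We ask how much more such queries can achieve. Call group weights $(r,\varepsilon)$-optimal if reallocating a fraction $r$ of the weight cannot lower unfairness by more than $\varepsilon$, so that $r=1$ means global optimality. For normalized quadratic losses with condition number $\kappa$, let $K=\log(1/\varepsilon)/\log(1+(\kappa r)^{-1/2})$. Suppose that $\varepsilon$ is below a universal constant, and also below $(r/4\kappa)^4$ if $r<1$. For $S\ge K$ and large dimension, we prove that the query complexity is $(2+S/K)^{\Theta(K)}$, up to factors polynomial in $S\kappa/\varepsilon$. The lower bound holds for randomized algorithms, exact oracles and a known convex fairness metric. For $r=1$ we have $K\asymp\sqrt\kappa\log(1/\varepsilon)$: the cost of training one model is the *exponent* in the cost of finding the fairest one.

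## 1. Introduction

A model that serves several groups should not be improvable for one of them at no cost to the others. Many models are Pareto efficient in this sense, and they can differ widely in fairness. Tanji, Vaiter and Laguel [1] choose among them through a bilevel program, BADR. Its lower level minimizes a weighted sum of group losses, and its upper level tunes the weights against a fairness metric.

The goal in [1] is the fairest efficient model, whereas the convergence theorems there concern stationary points. The experiments in [1] show several local minima, so the two notions differ. One may still hope to close the gap in the simplest setting of that paper, ridge regression with the disparate mistreatment metric. There, every function in the problem is a convex quadratic.

We show that this requires exponentially many queries in general. We also determine, up to a constant in the exponent and for sufficiently many groups, the cost of the guarantees that lie between stationarity and global optimality.

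### Related work

*Optimization over Pareto sets.* Roy, So and Ma [2] study the same problem for strongly convex objectives, and reach $\varepsilon$-stationarity in $O(\varepsilon^{-2})$ rounds. Optimization over efficient sets is NP-hard [3], and polynomial bilevel programming is $\Sigma_2^p$-hard [4]. Such results do not bound the number of queries. The oracle lower bounds for bilevel stationarity [5] and Pareto stationarity [6] are polynomial. Classical exponential bounds for global optimization hide a local bump in a black-box function [7], which is impossible with quadratic losses and a known metric.

*Matrix–vector complexity.* Randomized lower bounds for quadratic problems were developed in [8, 9]. The closest result is due to Dereziński, Epperly and Meyer [10], who show that solving one positive definite system takes $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products. Our bound for global optimality is exponential in this quantity. We know of no earlier superpolynomial query bound for optimizing over the Pareto set of quadratics.

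*Parametric linear systems.* Approximating the solution of an affinely parametrized system by a polynomial in the parameters is standard; see Bachmayr and Cohen [11]. Our upper bound combines this idea with Chebyshev preconditioning and local search.

*Borrowed techniques.* Our losses encode a matrix product in the manner of Kitaev's clock Hamiltonian [12], using several clocks [13] and nonuniform clock weights [14]. Our indistinguishability proof is a linear analogue of the analysis of iterated Even–Mansour ciphers [15], where two halves are mixed separately and a likelihood ratio is bounded from one side.

### Contributions

**An exponential lower bound.** For small $\varepsilon$, large $\kappa$, large dimension and $S\ge K\asymp\sqrt\kappa\log(1/\varepsilon)$, finding an $\varepsilon$-fairest efficient ridge regression takes $(2+S/K)^{\Theta(K)}$ queries. This holds even when a perfectly fair efficient model is promised to exist (Corollary 4).

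**The limit of polynomial methods.** Theorems 2 and 3 extend this to neighbourhoods of radius $r$. For a smooth metric, stationarity gives $(r,\varepsilon)$-optimality at $r\asymp\sqrt\varepsilon/\kappa$. With many groups and high accuracy, polynomially many queries reach $r=\varepsilon^\alpha/\kappa$ for every fixed $\alpha>0$, and no further (Corollary 5).

**A planted problem for matrix–vector algorithms.** We show that a planted relation in a product of $n\times n$ Haar matrices takes $\Omega(\sqrt n)$ exact, adaptive products to detect (Proposition 10).

### Organization of the paper

Section 2 sets up the problem, Section 3 states the results, and Section 4 builds the hard instances. Appendix A realizes them as datasets. Appendices B and C contain the proofs.

## 2. Fair selection as an oracle problem

### 2.1. Quadratic group losses

Let $\Delta_S$ be the simplex with vertices $e_1,\dots,e_S$. We consider the losses
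$$F_a(w)=\tfrac12\langle w,A_aw\rangle-\langle b_a,w\rangle,\qquad w\in\mathbb R^d,\quad a\in[S].$$
Write $H_\lambda=\sum_a\lambda_aA_a$ and $b_\lambda=\sum_a\lambda_ab_a$. The Pareto-efficient models are the points $w_\lambda=H_\lambda^{-1}b_\lambda$, and the BADR problem is
$$\min_{\lambda\in\Delta_S}\ \varphi(\lambda):=\mathrm{Fair}(w_\lambda).$$

**Assumption 1.** For some $\kappa\ge2$ and $\mu=1/\kappa$:

1. each $A_a$ is symmetric, with $\mu I\preceq A_a\preceq I$;
2. $\|w_\lambda\|\le1$ for all $\lambda\in\Delta_S$;
3. $\mathrm{Fair}$ is $1$-Lipschitz on the unit ball.

For linear predictors, the disparate mistreatment metric of [1] has the form $\mathrm{Fair}(w)=\langle\xi,w\rangle^2$.

### 2.2. From stationarity to global optimality

**Definition 1.** For $0<r\le1$, let $\mathcal N_r(\lambda)=(1-r)\lambda+r\Delta_S$. The weights $\lambda$ are *$(r,\varepsilon)$-optimal* if $\varphi(\lambda)\le\varphi(\lambda')+\varepsilon$ for all $\lambda'\in\mathcal N_r(\lambda)$.

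The set $\mathcal N_r(\lambda)$ is convex, contains $\lambda$, and increases with $r$ up to $\mathcal N_1(\lambda)=\Delta_S$.

To place stationarity on this scale, suppose that $\nabla\mathrm{Fair}$ is also $1$-Lipschitz. We have $\|\nabla F_a(w_\lambda)\|=\|A_a(w_\lambda-w_{e_a})\|\le2$. Differentiating $H_\lambda w_\lambda=b_\lambda$ in a direction $\delta$ therefore gives $\|w'\|\le2\kappa\|\delta\|_1$ and $\|w''\|\le4\kappa^2\|\delta\|_1^2$. By Taylor's formula, a stationary point is $(r,16\kappa^2r^2)$-optimal. The target of the algorithms in [1] thus corresponds to $r=\sqrt\varepsilon/(4\kappa)$.

### 2.3. The oracle

The algorithm knows all parameters and the whole function $\mathrm{Fair}$. A *query* at $w$ returns $\nabla F_1(w),\dots,\nabla F_S(w)$ exactly. Computation between queries is free.

A query at $0$ reveals the $b_a$. After that, one query gives all loss values at a point, or all Hessian–vector products with a vector. One iteration of BADR-GD [1] therefore costs two queries.

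Let $Q=Q(S,\kappa,r,\varepsilon,d)$ be the least number of queries with which a randomized algorithm finds $(r,\varepsilon)$-optimal weights with probability at least $2/3$ on every instance satisfying Assumption 1. Let $Q_\infty=\sup_dQ$.

## 3. Query complexity

### 3.1. Algorithm

The following method attains our main upper bound. Step 2 is implemented in Appendix C.

> **Algorithm 1** (surrogate local search)
>
> 1. Start from any $\lambda\in\Delta_S$.
> 2. Build a polynomial map $\widetilde w$ with $\|\widetilde w_{\lambda'}-w_{\lambda'}\|\le\varepsilon/8$ on $\mathcal N_r(\lambda)$. Let $\widetilde\varphi(\lambda')$ be the value of $\mathrm{Fair}$ at the projection of $\widetilde w_{\lambda'}$ onto the unit ball.
> 3. Let $\lambda^+$ minimize $\widetilde\varphi$ over $\mathcal N_r(\lambda)$.
> 4. If $\widetilde\varphi(\lambda^+)\ge\widetilde\varphi(\lambda)-\varepsilon/2$, return $\lambda$. Otherwise set $\lambda\leftarrow\lambda^+$ and go to step 2.

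### 3.2. Complexity analysis

The letters $c,C$ denote positive universal constants. We have not optimized any constant.

**Assumption 2.** We have $\varepsilon\le2^{-64}$. If $r<1$, we also have $\varepsilon\le(r/(4\kappa))^4$.

Define
$$\zeta=\frac1{\sqrt{\kappa r}},\qquad K=\frac{\log(1/\varepsilon)}{\log(1+\zeta)},\qquad P=\frac{S\kappa}{\varepsilon},$$
$$J=\min\Big\{\log d,\ \min(S,K)\,\log\Big(2+\frac SK\Big)\Big\}.$$
Assumption 2 implies $K\ge1$. When $\kappa r\ge1$, the number $K$ is within a factor $2$ of $\sqrt{\kappa r}\log(1/\varepsilon)$.

**Theorem 2 (Lower bound).** Under Assumption 2,
$$\log(1+Q)\ \ge\ cJ-C\log P .$$
The bound holds already for metrics of the form $\langle\xi,w\rangle^2$. If $r=1$, it also holds for algorithms that are only required to succeed when $\min\varphi=0$.

**Theorem 3 (Upper bound).** Under Assumption 2, deterministic algorithms achieve
$$\log(1+Q)\ \le\ \begin{cases}CJ+C\log P&\text{if }S\ge K,\\ CJ\log\log P+C\log P&\text{if }S<K.\end{cases}$$

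The theorems are proved in Appendices B and C, and the next two corollaries in Appendix C.3.

**Corollary 4 (Global optimality).** Let $r=1$, $\varepsilon\le2^{-64}$ and $S\ge K$, and let $\kappa$ exceed a universal constant. Then
$$Q_\infty=(2+S/K)^{\Theta(K)},\qquad K\asymp\sqrt\kappa\log(1/\varepsilon).$$
The lower bound holds for ridge regression with disparate mistreatment, under the promise that some Pareto-efficient model has zero unfairness.

**Corollary 5 (The polynomial range).** Fix $\delta>0$. Consider a sequence of parameters with $\varepsilon\to0$, $\varepsilon\le\kappa^{-16}$, $S\ge\varepsilon^{-\delta}$ and arbitrary $r\in(0,1]$. Then $Q_\infty\le S^{O(1)}$ if and only if, for some $\alpha>0$, we eventually have $r\le\varepsilon^\alpha/\kappa$.

**Remark 6.** The term $\log d$ in $J$ is necessary, because $d+1$ queries determine the instance. Once $d$ exceeds a fixed power of $P$, and as long as $J=\log d$, Theorem 2 says that $d^{\Omega(1)}$ queries are needed.

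**Remark 7.** The lower bound applies to every class of losses that contains these quadratics. It is a statement about gradient and Hessian–vector access, and does not cover methods that read the matrices $A_a$ in full. The upper bound is specific to quadratics and counts queries only.

## 4. A hard family of ridge regressions

The weights will select a word of orthogonal matrices. The lower-level solution transports a vector along this word, and the metric tests where the vector arrives.

### 4.1. Words

Fix integers $k,t\ge1$, let $n=2^{kt}$, and write $\mathbb R^n=(\mathbb R^{2^t})^{\otimes k}$. Let
$$\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Let $\Sigma$ be the set of $4^t$ tensor products of $t$ matrices from $\{I,\mathsf X,\mathsf Z,\mathsf{XZ}\}$. For $\sigma\in\Sigma$, let $\sigma^{(j)}$ act as $\sigma$ on the $j$-th factor of $\mathbb R^n$. Let $\mathcal W=\{\sigma_1\otimes\dots\otimes\sigma_k:\sigma_j\in\Sigma\}$.

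For $W$ uniform in $\mathcal W$ and any matrix $M$,
$$\mathbb E[WMW^\top]=\mathbb E[W^\top MW]=\frac{\operatorname{tr}M}{n}I.\tag{1}$$
Indeed, $I,\mathsf X,\mathsf Z,\mathsf{XZ}$ form a basis of the $2\times2$ matrices, and each of the last three anticommutes with exactly two of the four. This proves (1) for $n=2$, and the identity tensorizes.

An instance is specified by four orthogonal $n\times n$ matrices $O_1,\dots,O_4$ and a unit vector $x_{\rm out}$. Fix a unit vector $x_{\rm in}$ and put
$$U_1=I,\qquad U_2=O_1,\qquad U_3=O_3^\top O_2,\qquad U_4=O_4^\top.$$
A *word* $\omega=(W_1,\dots,W_4)\in\mathcal W^4$ has the product
$$\Gamma_\omega=W_4U_4\,W_3U_3\,W_2U_2\,W_1U_1 .$$

### 4.2. Four hypercubes in series

Consider the vertices $(i,T)$ with $i\in[4]$ and $T\subseteq[k]$, where $(i,[k])$ is identified with $(i+1,\emptyset)$. Call $(1,\emptyset)$ the *source* and $(4,[k])$ the *sink*. Give the vertex $(i,T)$ the mass
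$$m_{(i,T)}=\frac{p_{|T|}}{\binom{k}{|T|}},\qquad p_0=p_k=1,\qquad p_l=\frac1{\sqrt{l(k-l)}}\quad(0<l<k).$$

Let $y=(y_v)$ have one block in $\mathbb R^n$ for each vertex. For $a=(i,j,\sigma)\in[4]\times[k]\times\Sigma$, define a symmetric matrix $L_a$ by
$$\langle y,L_ay\rangle=\sum_{T\not\ni j}\frac{\|\sqrt{m_u}\,y_v-\sqrt{m_v}\,G_T\,y_u\|^2}{m_u+m_v},\qquad u=(i,T),\quad v=(i,T\cup\{j\}),$$
where $G_\emptyset=\sigma^{(j)}U_i$ and $G_T=\sigma^{(j)}$ for $T\neq\emptyset$. Each term is at most $\|y_u\|^2+\|y_v\|^2$, and the pairs $\{u,v\}$ are disjoint. Hence $0\preceq L_a\preceq I$.

These $4k\cdot4^t$ indices are the *active* groups. We require $S>4k\cdot4^t$. The remaining groups are *idle* and have $L_a=0$. Fix a vertex $e_{\rm idle}$ of $\Delta_S$ that belongs to an idle group.

In a hypercube, the $k$ commuting letters can be applied in any order. With the masses above, this lets a constant fraction of the signal reach the sink when $\kappa r\gtrsim k^2$ (Lemma 11). This is the origin of the square root in $K$.

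### 4.3. Losses and metric

Let $\theta=\varepsilon^{1/4}$. Set $\theta_a=2\theta$ for active groups and $\theta_a=\theta$ for idle groups. The model is $w=(z,y)$ with $z\in\mathbb R$, and
$$F_a(z,y)=\tfrac12z^2-\theta_az+\tfrac12\big\langle y,(\mu I+(1-\mu)L_a)y\big\rangle-\tfrac\mu2\langle x_{\rm in},y_{\rm source}\rangle,$$
$$\mathrm{Fair}(z,y)=\tfrac14\big(z-\langle x_{\rm out},y_{\rm sink}\rangle\big)^2 .$$
The dimension is $1+n(4\cdot2^k-3)\le4n^2$. We reach any larger dimension by adding coordinates with loss $\frac12\|\cdot\|^2$.

Let $s(\lambda)$ be the total weight of the active groups, and let $\psi(\lambda)=\langle x_{\rm out},(y_\lambda)_{\rm sink}\rangle$. Then
$$z_\lambda=\theta(1+s(\lambda)),\qquad\|y_\lambda\|\le\tfrac12,\qquad\varphi(\lambda)=\tfrac14\big(z_\lambda-\psi(\lambda)\big)^2 .\tag{2}$$
The metric is $\langle\xi,w\rangle^2$ with $\|\xi\|^2=1/2$, so Assumption 1 holds. The resolvent identity gives
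$$|\psi(\lambda)-\psi(\lambda')|\le\|y_\lambda-y_{\lambda'}\|\le\frac\kappa2\sum_{a\text{ active}}|\lambda_a-\lambda'_a| .\tag{3}$$

### 4.4. Null and planted instances

Under the *null law* $\mathbb P_0$, the $O_i$ are Haar distributed, $x_{\rm out}$ is uniform on the sphere, and all five are independent.

Under the *planted law* $\mathbb P_1$, we draw a uniform word $\omega$ and then sample from $\mathbb P_0$ conditioned on
$$\langle x_{\rm out},\Gamma_\omega x_{\rm in}\rangle\ge\tfrac12 .\tag{4}$$

Appendix B shows that $(r,\varepsilon)$-optimal weights distinguish the two laws, whereas few queries cannot.

## 5. Concluding remarks

The stationarity guarantee of [1] cannot be upgraded to global optimality with polynomially many gradient and Hessian–vector queries, even for ridge regression with a convex metric. In the regime of Corollary 5, its radius can be enlarged from $\sqrt\varepsilon/\kappa$ to $\varepsilon^\alpha/\kappa$, but not to $1/\kappa$.

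For $S<K$, our exponents differ by a factor $\log\log P$, and we leave this gap open. Our lower bound also needs many groups and a high dimension, so it does not rule out efficient global methods for two or three groups.

## Appendix A. Realization by datasets

In [1], the ridge loss of a sample $(x,\mathsf y)$ is $(\mathsf y-\langle w,x\rangle)^2+\frac\rho2\|w\|^2$. Disparate mistreatment is the squared empirical covariance between the group index and the prediction. We show that, if $S\ge10\sqrt\kappa$, the instances of Section 4 arise from a dataset in this way. The condition holds in Corollary 4.

Take $\rho=\mu/2$ and $V_a=(A_a-\rho I)/2\succeq\frac\mu4I$. Let $\bar a=(S+1)/2$ and $D=\frac1S\sum_a|a-\bar a|\ge S/5$. Put $\bar x_a=\operatorname{sign}(a-\bar a)\,\xi/D$, so that $\|\bar x_a\|^2\le25/S^2\le\mu/4$. Give group $a$ the $2d$ feature vectors
$$x=\bar x_a\pm\sqrt d\,\big(V_a-\bar x_a\bar x_a^\top\big)^{1/2}e_l,\qquad l\in[d],$$
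with labels $\mathsf y=\frac12\langle V_a^{-1}b_a,x\rangle$.

These features have mean $\bar x_a$ and second moment $V_a$. The covariance in question is therefore $\frac1S\sum_a(a-\bar a)\langle\bar x_a,w\rangle=\langle\xi,w\rangle$. The group's ridge loss is $F_a$ plus the constant $\frac14\langle b_a,V_a^{-1}b_a\rangle$. This constant does not depend on the $O_i$, since only the first cube touches the source and $U_1=I$. Loss values thus reveal nothing more.

The regularity assumptions of [1] also hold once the square in the metric is continued linearly outside $[-1,1]$. This does not change $\varphi$.

## Appendix B. The lower bound

Section B.1 shows that the null and planted laws are hard to distinguish. Section B.2 computes the signal at the sink. Section B.3 combines the two.

### B.1. Hiding a word

Let $\Pi_E$ denote orthogonal projection onto $E$, and let $\mathsf U$ be the uniform law on the unit sphere of $\mathbb R^n$.

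Call a random orthogonal matrix $O$ *$N$-revealed* if it is deterministic on a fixed subspace $E$ of dimension at most $N$, and is a uniformly random isometry from $E^\perp$ onto $(OE)^\perp$. For a unit vector $x$, we then have
$$Ox=O\Pi_Ex+\sqrt{1-\|\Pi_Ex\|^2}\;g,\tag{5}$$
with $g$ uniform on the unit sphere of $(OE)^\perp$.

A *product algorithm* is given $x_{\rm out}$ and adaptively multiplies vectors by the matrices $O_i$ and $O_i^\top$. Its transcript $\mathcal T$ consists of $x_{\rm out}$, its random seed and the answers. The next lemma is the two-sided form of the hidden Haar theorem of [10].

**Lemma 8 (Conditional law of the hidden matrices).** Under $\mathbb P_0$, given the transcript of at most $N$ products, the matrices $O_1,\dots,O_4$ are independent and $N$-revealed.

*Proof.* We use induction on the number of products. Given the past, let $E_i$ be the subspace on which $O_i$ is known. A new product with $O_i$ is either already determined, or equivalent to revealing $O_ix$ for a fixed unit vector $x\perp E_i$.

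In the second case, the conditional law of $O_i$ is invariant under right multiplication by orthogonal maps that fix $E_i\oplus\mathbb Rx$ pointwise. It is therefore uniform on the complement of this subspace. The other matrices are unaffected, by independence. The same argument covers $O_i^\top$, because the definition of being revealed is symmetric under transposition. ∎

We use two facts about the total variation distance $\mathrm{TV}$.

First, let $g$ be uniform on the unit sphere of a space of dimension $n'$, and let $1\le N\le n'-4$. The projection of $g$ onto a subspace of dimension at most $N$ is within
$$\frac{2(N+3)}{n'-N-3}\tag{6}$$
in total variation of the same projection of $\mathcal N(0,I/n')$ [16].

Second, for $M\succeq0$,
$$\mathrm{TV}\big(\mathcal N(b,M),\mathcal N(0,I)\big)\le\|b\|+2\|M-I\|_F.\tag{7}$$
This is trivial if $\|M-I\|_F\ge\frac12$. Otherwise, since $x-1-\log x\le(x-1)^2$ for $x\ge\frac12$, the Kullback–Leibler divergence is at most $\frac12(\|b\|^2+\|M-I\|_F^2)$, and Pinsker's inequality applies.

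**Lemma 9 (Mixing in two steps).** Let $1\le N\le\sqrt n/100$. Let $O,O'$ be independent and $N$-revealed, and let $x$ be a fixed unit vector. For fixed $W,W'\in\mathcal W$, let $\nu_{W,W'}$ be the law of $O'W'OWx$. Then, for independent uniform $W,W'$,
$$\mathbb E\,\mathrm{TV}(\nu_{W,W'},\mathsf U)\le\tfrac1{50}.$$
The same holds with $W,W'$ replaced by their transposes.

*Proof.* Let $E,E'$ be the revealed subspaces of $O,O'$. Fix $W,W'$ and set $D=W'^\top E'$.

By (5), the law of $O'x'$ for a unit vector $x'$ depends only on $\Pi_{E'}x'$. If $x'$ is uniform and independent of $O'$, then $O'x'$ is uniform. Data processing therefore gives
$$\mathrm{TV}(\nu_{W,W'},\mathsf U)\le\mathrm{TV}(\Pi_DOWx,\ \Pi_Dg_0),\qquad g_0\sim\mathsf U.$$

Put $\bar x=O\Pi_EWx$. By (5), $OWx=\bar x+\sqrt{1-\|\bar x\|^2}\,g$, with $g$ uniform on the unit sphere of $(OE)^\perp$. The vector $\Pi_Dg$ depends only on a projection of $g$ of dimension at most $N$. By (6), replacing $g$ and $g_0$ by Gaussians costs at most $16N/n$ each.

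After scaling by $\sqrt n$, it remains to compare $\mathcal N(0,I_D)$ with
$$\mathcal N\big(\sqrt n\,\Pi_D\bar x,\ \tau(I_D-\Pi_D\Pi_{OE}\Pi_D)\big),\qquad \tau=\frac{n(1-\|\bar x\|^2)}{n-\dim E}.$$
Here $\tau\le2$ and $|\tau-1|\le\|\bar x\|^2+2N/n$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so (7) yields
$$\mathrm{TV}(\nu_{W,W'},\mathsf U)\le\frac{32N}n+\sqrt n\,\|\Pi_D\bar x\|+2\sqrt N\Big(\|\bar x\|^2+\frac{2N}n\Big)+4\operatorname{tr}(\Pi_D\Pi_{OE}).$$

Now $\bar x$ depends only on $W$, and $D$ only on $W'$. By (1),
$$\mathbb E\|\bar x\|^2\le\frac Nn,\qquad\mathbb E\|\Pi_D\bar x\|^2\le\frac{N^2}{n^2},\qquad\mathbb E\operatorname{tr}(\Pi_D\Pi_{OE})\le\frac{N^2}n .$$
The average distance is thus at most $N/\sqrt n+42N^2/n<1/50$. We used only (1), which also holds for the transposes. ∎

**Proposition 10 (A planted word is hard to detect).** Let $1\le N\le\sqrt n/100$. For every product algorithm making at most $N$ products, and every event $\mathcal A$ determined by its transcript,
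$$\mathbb P_1(\mathcal A)\ge\mathbb P_0(\mathcal A)-\tfrac1{25}.$$

*Proof.* Split the word in the middle:
$$X_\omega=O_2W_2O_1W_1x_{\rm in},\qquad Y_\omega=O_3W_3^\top O_4W_4^\top x_{\rm out}.$$
Then $\langle x_{\rm out},\Gamma_\omega x_{\rm in}\rangle=\langle X_\omega,Y_\omega\rangle$. Under $\mathbb P_0$, for each fixed $\omega$, the vectors $X_\omega,Y_\omega$ are independent and uniform.

Let $\chi(X,Y)$ be the indicator of $\langle X,Y\rangle\ge\frac12$, divided by its mean under $\mathsf U\otimes\mathsf U$. The density of $\mathbb P_1$ with respect to $\mathbb P_0$ is $\mathbb E_\omega\chi(X_\omega,Y_\omega)$. By rotation invariance, $\chi$ integrates to $1$ in each variable separately.

Fix $\omega$ and condition on $\mathcal T$ under $\mathbb P_0$. By Lemma 8, $X_\omega$ and $Y_\omega$ remain independent. Let $\delta_1,\delta_2$ be the total variation distances from their conditional laws to $\mathsf U$. These laws dominate measures $f_1\mathsf U$ and $f_2\mathsf U$, where $0\le f_i\le1$ and $\int f_i\,d\mathsf U=1-\delta_i$. Since $f_1f_2\ge f_1+f_2-1$,
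$$\mathbb E_0[\chi(X_\omega,Y_\omega)\mid\mathcal T]\ge\iint\chi(X,Y)\big(f_1(X)+f_2(Y)-1\big)\,d\mathsf U\,d\mathsf U=1-\delta_1-\delta_2 .$$

For each transcript, Lemma 9 gives $\mathbb E_\omega(\delta_1+\delta_2)\le1/25$. Multiply the last display by the indicator of $\mathcal A$, and average over $\omega$ and $\mathcal T$. ∎

### B.2. Transport through the hypercubes

For a word $\omega$ with $W_i=\sigma_{i,1}\otimes\dots\otimes\sigma_{i,k}$, let $\nu^\omega\in\Delta_S$ be uniform on the $4k$ groups $(i,j,\sigma_{i,j})$. Put $\lambda^\omega=(1-r)e_{\rm idle}+r\nu^\omega$.

**Lemma 11 (Signal at the sink).** We have $(y_{\lambda^\omega})_{\rm sink}=\frac h2\,\Gamma_\omega x_{\rm in}$ for a scalar $h\ge\frac1{18}(1+\zeta)^{-328k}$.

*Proof.* *Reduction to a path.* Define orthogonal matrices by $\Gamma_{\rm source}=I$ and
$$\Gamma_{(i,T)}=\Big(\prod_{j\in T}\sigma_{i,j}^{(j)}\Big)U_i\,\Gamma_{(i,\emptyset)}\qquad(T\ne\emptyset).$$
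Then $\Gamma_{\rm sink}=\Gamma_\omega$. Factors with different $j$ commute, so $\Gamma_v=G_T\Gamma_u$ on every edge $(u,v)$ of a selected group.

Substitute $y_v=\frac12\sqrt{m_v}\,\Gamma_v\eta_v$. Up to the factor $\mu/8$, the part of the weighted loss that depends on $y$ becomes
$$\sum_vm_v\|\eta_v\|^2-2\langle x_{\rm in},\eta_{\rm source}\rangle+\gamma\sum_{\text{edges }uv}\frac{m_um_v}{m_u+m_v}\|\eta_u-\eta_v\|^2,$$
where $\gamma=(\kappa-1)r/(4k)\ge1/(8k\zeta^2)$.

The minimizer is unique. Hence each $\eta_v$ is a multiple of $x_{\rm in}$, and by permutation symmetry the multiple depends only on the level $(i-1)k+|T|$. Let $\ell=4k$ and call the multiples $h_0,\dots,h_\ell$. They minimize
$$\sum_{l=0}^\ell\bar m_lh_l^2-2h_0+\sum_{l=1}^\ell\frac{(h_{l-1}-h_l)^2}{R_l},\tag{8}$$
where $\bar m_l$ is the mass of level $l$, and $1/R_l$ is the sum of the edge coefficients between levels $l-1$ and $l$. We must bound $h=h_\ell$ from below.

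*Total mass and resistance.* By convexity,
$$\sum_{0<l<k}p_l\le\int_0^k\frac{dx}{\sqrt{x(k-x)}}=\pi.$$
Hence $M:=\sum_l\bar m_l\le5+4\pi<18$.

Within a cube, there are $\binom kl(k-l)=\binom k{l+1}(l+1)$ edges between levels $l$ and $l+1$. The contribution of one cube to $R:=\sum_lR_l$ is therefore
$$\frac1\gamma\sum_{l=0}^{k-1}\Big(\frac1{(k-l)p_l}+\frac1{(l+1)p_{l+1}}\Big)=\frac1\gamma\Big(\frac2k+k\sum_{0<l<k}p_l\Big)\le\frac{6k}\gamma .$$
Thus $R\le192k^2\zeta^2$ and $RM\le(15\ell\zeta)^2$.

*Decay along the path.* Summing the optimality conditions of (8) over all levels, and then over the levels $j\ge l$, gives
$$\sum_j\bar m_jh_j=1,\qquad h_{l-1}-h_l=R_l\sum_{j\ge l}\bar m_jh_j .$$
By backward induction, each $h_l$ is $h_\ell$ times a factor of at least $1$. So the sequence is positive and decreasing, and $h_0\ge1/18$.

Unrolling the recursion gives the classical series for a Stieltjes string:
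$$\frac{h_0}{h_\ell}=\sum_{q=0}^\ell\ \sum_{0<l_1\le j_1<l_2\le\dots<l_q\le j_q\le\ell}\ \prod_{i=1}^qR_{l_i}\bar m_{j_i}\ \le\ \sum_{q=0}^\ell\frac{(RM)^q}{(q!)^2}\ \le\ \Big(\sum_{q=0}^\ell\frac{(15\ell\zeta)^q}{q!}\Big)^2 .$$
The first inequality holds because both $(l_i)$ and $(j_i)$ are strictly increasing. Finally, $\ell^q/q!\le e^q\binom\ell q$, so
$$h_0/h_\ell\le(1+15e\zeta)^{2\ell}\le(1+\zeta)^{82\ell}=(1+\zeta)^{328k}.\qquad∎$$

Suppose from now on that $k\le K/2624$. Then $(1+\zeta)^{-328k}\ge\varepsilon^{1/8}$. Since $\varepsilon\le2^{-64}$, every word satisfying (4) has
$$\psi(\lambda^\omega)\ge\varepsilon^{1/8}/72\ge3\theta.\tag{9}$$

**Lemma 12 (No signal under the null law).** If $n\ge P^4$, then $\sup_\lambda|\psi(\lambda)|\le\varepsilon$ with $\mathbb P_0$-probability at least $0.9$.

*Proof.* The vector $y_\lambda$ is independent of $x_{\rm out}$ and has norm at most $\frac12$. For a unit vector $x$, the spherical cap bound [17] states that $\mathsf U\{g:\langle g,x\rangle\ge\varepsilon\}\le e^{-n\varepsilon^2/2}$. Hence $\mathbb P_0(|\psi(\lambda)|>\varepsilon/2)\le2e^{-n\varepsilon^2/2}$ for each $\lambda$.

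Take an $(\varepsilon/\kappa)$-net of $\Delta_S$ in the $\ell_1$ norm, with at most $(3\kappa/\varepsilon)^S\le e^{3P}$ points. By (3), it suffices that $|\psi|\le\varepsilon/2$ on the net. This fails with probability at most $2e^{3P-P^2/2}<0.1$. ∎

### B.3. Proof of Theorem 2

**Lemma 13 (Optimal weights detect the word).** Suppose that $k\le K/2624$, $4k\cdot4^t<S$ and $d\ge4n^2$. Then $\sqrt n\le400P^2(1+Q)$.

*Proof.* We may assume $n\ge P^4$, since otherwise the claim is trivial.

Run an algorithm with $Q$ queries, and let $\hat\lambda$ be its output. With at most $P$ further queries, Chebyshev iteration on $H_{\hat\lambda}$ gives an estimate $\widetilde\psi$ with $|\widetilde\psi-\psi(\hat\lambda)|\le\theta/8$. Let $\mathcal A$ be the event
$$\kappa(1-r)\,s(\hat\lambda)\le\theta\qquad\text{and}\qquad\widetilde\psi\le\theta/4 .$$

*Null instances.* Suppose that $\sup|\psi|\le\varepsilon$. The second condition then holds, because $\varepsilon\le\theta/8$. The first is automatic if $r=1$.

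If $r<1$, suppose also that $\hat\lambda$ is $(r,\varepsilon)$-optimal. By (2), $|\varphi(\lambda)-z_\lambda^2/4|\le\varepsilon/2$ for all $\lambda$. Moving to $(1-r)\hat\lambda+re_{\rm idle}$ lowers $z_\lambda^2$ by at least $2\theta^2r\,s(\hat\lambda)$. Optimality gives $\theta^2r\,s(\hat\lambda)/2\le2\varepsilon$, and so, by Assumption 2,
$$s(\hat\lambda)\le4\theta^2/r\le\theta/\kappa .$$
With Lemma 12, we obtain $\mathbb P_0(\mathcal A)\ge2/3-0.1$.

*Planted instances.* Suppose that $\omega$ satisfies (4) and that $\mathcal A$ holds. Then $z_{\hat\lambda}-\psi(\hat\lambda)\ge\theta/2$, so $\varphi(\hat\lambda)\ge\theta^2/16>\varepsilon$.

Let $\lambda'=(1-r)\hat\lambda+r\nu^\omega$. By (3) and (9),
$$\psi(\lambda')\ge\psi(\lambda^\omega)-\tfrac\kappa2(1-r)s(\hat\lambda)\ge\tfrac52\theta>z_{\lambda'} .$$
Thus $z-\psi$ changes sign on the segment from $\hat\lambda$ to $\lambda'$, and $\varphi$ vanishes somewhere on it. The segment lies in $\mathcal N_r(\hat\lambda)$, so $\hat\lambda$ is not $(r,\varepsilon)$-optimal. Hence $\mathbb P_1(\mathcal A)\le1/3$.

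*Counting products.* The metric is determined by $x_{\rm out}$. Computing $L_ay$ takes one product with $U_i$ and one with $U_i^\top$, so a query is simulated by at most $4S$ products. The test is therefore a product algorithm with at most $4S(Q+P)$ products.

Since $\mathbb P_0(\mathcal A)-\mathbb P_1(\mathcal A)>1/25$, Proposition 10 forces $4S(Q+P)>\sqrt n/100$. The claim follows because $S\le P$. ∎

When $r=1$, this proof uses the algorithm's guarantee only on planted instances. These have $\min\varphi=0$, because $z-\psi$ equals $\theta$ at $e_{\rm idle}$ and is negative at $\lambda^\omega$. This justifies the last sentence of Theorem 2.

It remains to choose $k$ and $t$. Let $k_0=\lfloor\min(K/2624,S/17)\rfloor$. If $k_0=0$, then $J\le C\log(2+S)\le C\log P$ and there is nothing to prove. Otherwise set
$$t=\Big\lfloor\log_4\frac{S-1}{4k_0}\Big\rfloor,\qquad k=\min\Big\{k_0,\ \Big\lfloor\frac{\log_4(d/4)}t\Big\rfloor\Big\}.$$
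We have $(S-1)/(4k_0)\ge\max(4,S/K)$. Hence $t\ge1$ and $k_0t\ge c\min(S,K)\log(2+S/K)$.

If $k\le0$, then $d<4^{t+1}\le4S$, and again $J\le C\log P$. Otherwise Lemma 13 applies, and $kt\ge cJ-1$. Since $n=2^{kt}$,
$$\log(1+Q)\ge\tfrac{kt}2\log2-2\log P-\log400\ge cJ-C\log P.\qquad∎$$

## Appendix C. The upper bound

### C.1. Polynomial surrogates

We recall the Chebyshev bound. For $\beta>0$, $\varrho>1$ and $p\ge1$, there is a polynomial $f$ of degree $p-1$ with
$$|1-xf(x)|\le2\Big(\frac{\sqrt\varrho-1}{\sqrt\varrho+1}\Big)^p\qquad\text{for }x\in[\beta,\varrho\beta].\tag{10}$$

**Lemma 14 (Surrogate for the solution map).** Let $B\succ0$ have condition number $\kappa_B$, and suppose that a product with $B$ costs $q$ queries. Suppose that the spectrum of $BH_\lambda$ lies in a known interval $[\beta,\varrho\beta]$ for all $\lambda$ in a set $\Lambda\subseteq\Delta_S$. Then $(q+1)\binom{S+p}p$ queries determine a polynomial map $\widetilde w$ with
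$$\|\widetilde w_\lambda-w_\lambda\|\le2\sqrt{\kappa_B}\Big(\frac{\sqrt\varrho-1}{\sqrt\varrho+1}\Big)^p\qquad\text{on }\Lambda.$$

*Proof.* Take $f$ from (10) and set $\widetilde w_\lambda=f(BH_\lambda)Bb_\lambda$. Then
$$w_\lambda-\widetilde w_\lambda=\big(I-BH_\lambda f(BH_\lambda)\big)w_\lambda.$$
The matrix $BH_\lambda$ is conjugate by $B^{1/2}$ to a symmetric matrix, and $\|w_\lambda\|\le1$. This gives the error bound.

The vectors $(BH_\lambda)^iBb_\lambda$ for $0\le i<p$ are homogeneous polynomials in $\lambda$, with $\binom{S+p}p-1$ coefficient vectors in total. Each coefficient is $B$ applied either to some $b_a$, or to a sum of products of the $A_a$ with earlier coefficients. One query gives all the $b_a$, and one query per coefficient gives its products with all the $A_a$. ∎

We will use the following preconditioner. Given $\lambda^0\in\Delta_S$ and $\delta\le\frac13$, apply (10) on $[\mu,1]$ and let $B=f(H_{\lambda^0})$. With $q=\lceil\sqrt\kappa\log(2/\delta)\rceil$ queries per product, we obtain
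$$(1-\delta)H_{\lambda^0}^{-1}\preceq B\preceq(1+\delta)H_{\lambda^0}^{-1},\qquad\kappa_B\le2\kappa.\tag{11}$$

### C.2. Proof of Theorem 3

Since $d+1$ queries always suffice, it is enough to prove the bounds with the term $\log d$ removed from $J$.

*Many groups.* Let $\lambda^0$ be the current point of Algorithm 1. We claim that Lemma 14 applies on $\mathcal N_r(\lambda^0)$ with $\varrho=1+4\kappa r$. If $r>\frac12$, take $B=I$. If $r\le\frac12$, then on this neighbourhood
$$(1-r)H_{\lambda^0}\preceq H_\lambda\preceq(1-r+\kappa r)H_{\lambda^0}.$$
Take $B$ from (11) with $\delta=r/3$. The ratio of the resulting spectral bounds is at most $(1+2\kappa r)(1+r)\le1+4\kappa r$, as claimed.

Since $\sqrt\varrho-1\le2\sqrt{\kappa r}$, we have $\frac{\sqrt\varrho+1}{\sqrt\varrho-1}\ge1+\zeta$. With $p=\lceil2K\rceil$, the error is at most $2\sqrt{\kappa_B}\,\varepsilon^2$. This is at most $\varepsilon/8$ by Assumption 2, because $\kappa_B=1$ when $r=1$. Step 2 is thus implemented, and $|\widetilde\varphi-\varphi|\le\varepsilon/8$ on the neighbourhood.

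The returned point is then $(r,\varepsilon)$-optimal. Every earlier round lowers $\varphi$ by at least $\varepsilon/4$, and the range of $\varphi$ has length at most $2$. So there are at most $1+8/\varepsilon$ rounds. The total cost is at most $P^C\binom{S+p}p$, and $\log\binom{S+p}p\le CK\log(2+S/K)$.

*Few groups.* Round each $\lambda_a$ up to the nearest number $\bar\lambda_a$ of the form $2^i\mu/S$ with integer $i\ge0$. This divides $\Delta_S$ into at most $(C\log P)^S$ cells. Since $\lambda_a\le\bar\lambda_a\le2\lambda_a+\mu/S$, we have $H_\lambda\preceq H_{\bar\lambda}\preceq3H_\lambda$ on the closure of each cell.

Use (11) with $\lambda^0=\bar\lambda/\|\bar\lambda\|_1$ and $\delta=\frac13$. Lemma 14 applies on the closed cell with $\varrho=6$, and degree $p\le C\log P$ gives error $\varepsilon/2$. Minimizing the resulting surrogates for $\varphi$ over all cells yields a global $\varepsilon$-minimizer, which is $(r,\varepsilon)$-optimal for every $r$. As $\binom{S+p}p\le(p+1)^S$, the total cost is at most $P^C(C\log P)^{2S}$. ∎

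### C.3. Proofs of the corollaries

*Proof of Corollary 4.* For large $d$, we have $J=K\log(2+S/K)$, with $K\ge\sqrt\kappa\log(1/\varepsilon)$. Also,
$$\log P\le\log(2+S/K)+\log K+\log\kappa+\log(1/\varepsilon).$$
Hence $(\log P)/J\to0$ as $\kappa\to\infty$, uniformly in $S$ and $\varepsilon$. Apply Theorems 2 and 3, together with Appendix A. ∎

*Proof of Corollary 5.* Here $\log P=O(\log S)$. Let $r_0=4\kappa\varepsilon^{1/4}$, so that $\kappa r_0\le4\varepsilon^{1/8}$. Eventually, Assumption 2 holds for every $r\in[r_0,1]$.

Suppose that $\kappa r\le\varepsilon^\alpha$ eventually. Replace $r$ by $\max(r,r_0)$, which can only make the problem harder. Then $K$ is bounded, and Theorem 3 gives $Q_\infty\le S^{O(1)}$.

Otherwise, $\kappa r\ge\varepsilon^{o(1)}$ along a subsequence. There, $r\ge r_0$ eventually and $K\to\infty$. The function $K\mapsto K\log(2+S/K)$ is increasing, so $J\ge c\min(K,\sqrt S)\log S$ for large $d$. Theorem 2 gives $\log Q_\infty/\log S\to\infty$ along the subsequence. ∎
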